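# Convergence-Zone Episodic Memory: A Short Proof of the Capacity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence-zone model of episodic memory stores a pattern of features by connecting it to a random set of binding units, and retrieves it from a few of those features. Moll and Miikkulainen (1997) derived a lower bound for its capacity, treating the connections of different feature units as independent. Their proof uses two martingales and a recursion over the retrieval cues. This paper gives a short proof of their bound, under the same assumption and for all parameter values, by estimating the margin between the correct unit and a competitor in a single step. The recursion is replaced by one inequality that holds whenever their test does, and the guaranteed success probability is higher. With two explicit correction terms, the argument also applies without the independence assumption. For independent, uniformly random patterns and 99% reliability per retrieval, it gives capacities of at least $5\times10^4$ and $2\times10^8$ in their two hippocampal examples, where they obtained $1.5\times10^4$ and $0.85\times10^8$.

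## 1 Introduction

Episodic memory records an experience after one exposure and later recovers it from a fragment. A model of this ability has to explain how many experiences can share the same connections without being confused. In the convergence-zone model (Moll et al. 1994; Moll and Miikkulainen 1997), each experience is given a sparse random code in a binding layer. The main theoretical result about the model is a lower bound for the probability of correct retrieval, and hence for the capacity.

The original proof follows retrieval stage by stage. It bounds the number of patterns on each feature unit, then the number of its connections, then each successive intersection of the cues' connections, and finally the activations of the competing units. All stages after the first rely on martingales, and dependencies between feature units are ignored.

The proof given here rests on three observations. (1) Retrieval depends only on the difference between two activations, so the intermediate set sizes need not be bounded. (2) This difference is a sum with one term for each binding unit. (3) Its exponential moment can only grow when the fixed-size codes are replaced, in a suitable order, by independent coin tosses. After the replacement the terms are independent, and one Chernoff estimate suffices.

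Sections 2 and 3 state the model and the original bound. Section 4, with the short lemma in the appendix, is the complete proof of that bound under its independence assumption. Sections 5 and 6 go further: they remove the assumption at the cost of two correction terms and work out the two examples.

## 2 Outline of the Model

There are $t$ feature maps of $f\ge2$ units each, and a binding layer of $n$ units. A *pattern* consists of one unit from each map. It is stored by choosing a *binding pattern* of $m$ binding units, $1\le m<n$, and connecting each of its feature units to all of them. In total $p$ patterns are stored, with all features and binding patterns chosen uniformly and independently. The set of binding units connected to a feature unit is called its *constellation*.

One stored pattern, the *target*, is to be retrieved from its units in $c$ fixed maps, $1\le c<t$. These units are the *cues*. They activate the set $X$ of binding units connected to all of them. The activation of a unit in another map is the number of its connections to $X$. In each such map the target's unit is called *correct*, and the other $f-1$ units are called *rogues*.

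Retrieval succeeds if every correct unit is strictly more active than all rogues in its map. The probability of this event is $p_{\rm success}$. The capacity at reliability $\alpha$ is the largest $p$ with $p_{\rm success}>\alpha$.

## 3 Probabilistic Formulation

Fix the target and its binding pattern $B$. The *load* $I_y$ of a feature unit $y$ is the number of other patterns that contain it, and $C_y$ is the union of their binding patterns. Then

$$X=B\cup\bigcap_{y\text{ a cue}}C_y .$$

A correct unit $v$ has activation $|X\cap(B\cup C_v)|$, and a rogue $w$ has activation $|X\cap C_w|$. Given $I_y=i$, each binding unit lies in $C_y$ with probability

$$\rho(i)=1-(1-m/n)^i .$$

Moll and Miikkulainen analyze what will be called the *independent formulation*. The loads are independent, and each unit $y$ draws its own $I_y$ independent binding patterns. The load has the binomial distribution $\mathrm B(p-1,1/f)$ for a cue or a correct unit, and $\mathrm B(p,1/f)$ for a rogue.

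Let $0<\beta<1$ and $\lambda=\sqrt{2\ln(1/\beta)}$. Let $j_u\ge0$ and $0\le j_l\le i_u$ be real numbers such that, for a cue $y$, a correct unit $v$ and a rogue $w$,

$$\mathrm P(I_y>j_u)\le\beta,\qquad \mathrm P(I_v<j_l)\le\beta,\qquad \mathrm P(I_w>i_u)\le\beta. \tag{1}$$

The original paper obtains such numbers from the binomial Chernoff bounds; in its notation, $j_u=\tilde i_u-1$ and $j_l=\tilde i_l-1$. Any valid choice is allowed here.

The original test is as follows. Define $k$ by $(1-1/n)^k=1-m/n$, write $z^\pm(i)=n\rho(i)\pm\lambda\sqrt{ki}$, and put

$$z_u=z^+(i_u),\qquad \tilde z_u=z^+(j_u+1),\qquad \tilde z_l=z^-(j_l+1).$$

Starting from $x_1=\tilde z_u$, compute

$$x_j=m+(x_{j-1}-m)\frac{\tilde z_u-m}{n-m}+\lambda\sqrt{x_{j-1}-m},\qquad 2\le j\le c. \tag{2}$$

(The initial value is misprinted as $m$ after their equation 31; the first intersection is the whole constellation of the first cue.) The test is passed if

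$$\frac{x_cz_u}{n}+\lambda\sqrt{x_c}\;<\;m+\max\Big\{0,\;(x_c-m)\frac{\tilde z_l-m}{n-m}-\lambda\sqrt{x_c-m}\Big\}. \tag{3}$$

Their result (equations 39 and 40) is that in this case

$$p_{\rm success}>(1-\beta)^N\ge1-N\beta,\qquad N=3c-1+3f(t-c). \tag{4}$$

They also require $x_{j-1}+\tilde z_u-1<n$ at each intersection. That restriction will not be needed.

## 4 Lower Bound for Memory Capacity

This section works in the independent formulation. There are three steps: (1) decoupling the binding units, (2) bounding the chance that one rogue ties or wins, and (3) combining the rogues.

### 4.1 Decoupling the binding units

Fix all loads, a correct unit $v$, and a rogue $w$ in the same map. The activation of $w$ minus that of $v$ is $D=\sum_bD_b$, where $b$ runs over the binding units and

$$D_b=\mathbf 1[b\in X]\,\big(\mathbf 1[b\in C_w]-\mathbf 1[b\in B\cup C_v]\big)\in\{-1,0,1\}.$$

For every $\theta>1$, Markov's inequality gives

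$$\mathrm P(D\ge0)\le \mathrm E\prod_b\theta^{D_b}. \tag{5}$$

To *relax* a binding pattern $A$ is to replace it by a set that contains each binding unit independently with probability $m/n$. Consider a product of nonnegative factors, one for each $b$, where the factor for $b$ depends on $A$ only through $\mathbf 1[b\in A]$. If the factors are all nondecreasing or all nonincreasing, relaxing $A$ cannot decrease the expected product (Lemma A.1). Apply this to one binding pattern at a time, conditioning on the others and leaving $B$ fixed.

First relax the binding patterns of $w$, in which every $\theta^{D_b}$ is nondecreasing. Then relax those of $v$, in which every $\theta^{D_b}$ is nonincreasing.

The $D_b$ are now independent given the binding patterns of the cues. Averaging over the relaxed sets therefore turns the product in (5) into $\prod_b g_b$. The factor $g_b$ is a constant for $b\in B$, and for $b\notin B$,

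$$g_b=\begin{cases}1&\text{if } b\notin X,\\ \gamma&\text{if } b\in X,\end{cases}\tag{6}$$

where by symmetry $\gamma>0$ is the same for all $b$. Membership in $X$ is nondecreasing in each binding pattern of a cue. Hence the $g_b$ are all nondecreasing in it if $\gamma\ge1$, and all nonincreasing if $\gamma\le1$. These patterns can thus be relaxed too.

Consequently, (5) remains true when its right side is evaluated with all binding patterns except $B$ relaxed. In that setting the $D_b$ are independent.

### 4.2 The margin over a rogue unit

With the patterns relaxed, let $\mu_\pm=\sum_b\mathrm P(D_b=\pm1)$, and let $\Delta=\mu_--\mu_+$ be the expected margin in favor of $v$. The expected size of $X\setminus B$ is

$$s=(n-m)\prod_{y\text{ a cue}}\rho(I_y).$$

Since $D_b=0$ outside $X$, we have $\mu_++\mu_-\le m+s$. By independence and $1+x\le e^x$,

$$\mathrm E\prod_b\theta^{D_b}\le\exp\big(\mu_+(\theta-1)+\mu_-(\theta^{-1}-1)\big).$$

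If $\Delta>0$, take $\theta=\sqrt{\mu_-/\mu_+}$, or let $\theta\to\infty$ if $\mu_+=0$. For the unrelaxed difference $D$ this gives

$$\mathrm P(D\ge0)\le e^{-(\sqrt{\mu_-}-\sqrt{\mu_+})^2}\le\exp\Big(-\frac{\Delta^2}{2(m+s)}\Big), \tag{7}$$

because $(\sqrt{\mu_-}+\sqrt{\mu_+})^2\le2(m+s)$. In particular, $\mathrm P(D\ge0)\le\beta$ whenever $\Delta\ge\lambda\sqrt{m+s}$.

Put $\rho_u=\rho(i_u)$, $\rho_l=\rho(j_l)$ and $s_u=(n-m)\rho(j_u)^c$, and define

$$G(\sigma)=m(1-\rho_u)-(\rho_u-\rho_l)\,\sigma-\lambda\sqrt{m+\sigma}. \tag{8}$$

This function is decreasing on $\sigma\ge0$, since $\rho_l\le\rho_u$. Suppose the loads respect the limits in (1). Then $s\le s_u$, and summing $-\mathrm ED_b$ over $B$ and its complement gives

$$\Delta=m\big(1-\rho(I_w)\big)-\big(\rho(I_w)-\rho(I_v)\big)s\;\ge\;G(s)+\lambda\sqrt{m+s}\;\ge\;G(s_u)+\lambda\sqrt{m+s}.$$

So if $G(s_u)\ge0$, the rogue ties or wins with probability at most $\beta$.

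### 4.3 Obtaining the bound

**Theorem 1.** *In the independent formulation, with limits satisfying (1), the condition $G(s_u)\ge0$ implies*

$$p_{\rm success}\ge(1-\beta)^{\,c+(2f-1)(t-c)}. \tag{9}$$

*The condition holds whenever the test (3) is passed. In particular, (3) implies (4).*

**Proof.** Let $L$ be the event that all cues, correct units and rogues respect their load limits. Then $\mathrm P(L)\ge(1-\beta)^{c+f(t-c)}$. Condition on $L$. The units remain independent, and units of the same kind remain identically distributed.

Let $Q$ be the probability that a rogue is less active than the correct unit of its map, given the constellations of that correct unit and of the cues. By section 4.2, $\mathrm EQ\ge1-\beta$. Given the cues, the $t-c$ remaining maps are independent. Given also its correct unit, the rogues of a map are independent. Two uses of Jensen's inequality yield

$$\mathrm P(\text{success}\mid L)=\mathrm E\Big[\big(\mathrm E[Q^{f-1}\mid\text{cues}]\big)^{t-c}\Big]\ge(\mathrm EQ)^{(f-1)(t-c)}\ge(1-\beta)^{(f-1)(t-c)}.$$

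Multiplying by $\mathrm P(L)$ proves (9).

Now suppose (3) holds. Dropping the square roots from the three $z$'s and using $n\rho(j+1)-m=(n-m)\rho(j)$ gives

$$\frac{z_u}{n}\ge\rho_u,\qquad\frac{\tilde z_u-m}{n-m}\ge\rho(j_u),\qquad\frac{\tilde z_l-m}{n-m}\le\rho_l .$$

By the middle inequality and (2), the number $\sigma=x_c-m$ is at least $s_u$. By the other two, (3) implies

$$\rho_u(m+\sigma)+\lambda\sqrt{m+\sigma}<m+\rho_l\sigma,$$

which says that $G(\sigma)>0$. Hence $G(s_u)>0$ and (9) holds. Its exponent is smaller than $N$, so (4) follows, the second inequality there being Bernoulli's. $\square$

## 5 Dependencies Between Constellations

In the actual model of section 2, a stored pattern may contain both a cue and a rogue, or two cues. Each of these effects adds one term to the bound.

Call a pattern *cue-free* if it contains no cue. Choose nonnegative integers $j_u$, $h$ and $j_l\le i_u$ so that each of the following events has probability at most $\beta$:

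- (a) a given cue has load above $j_u$;
- (b) a given rogue has load above $i_u$;
- (c) a given correct unit lies in fewer than $j_l$ cue-free patterns;
- (d) a given rogue lies in more than $h$ patterns that contain a cue.

These are binomial tails with $p-1$ trials. The success probabilities are $1/f$, $1/f$, $(1-1/f)^c/f$, and at most $c/f^2$, respectively. Define $\rho_u$, $\rho_l$, $s_u$ and $G$ as in section 4.2, and read $0^0$ as 1.

**Theorem 2.** *In the model of section 2, with limits chosen as above, the condition*

$$G(s_u)\ge hm\Big(\frac mn+\rho(j_u)^{c-1}\Big) \tag{10}$$

*implies*

$$p_{\rm success}\ge1-\big(c+(3f-2)(t-c)\big)\beta-\binom c2\frac{p-1}{f^2}. \tag{11}$$

**Proof.** The chance that some pattern other than the target contains two cues is at most $\binom c2(p-1)/f^2$. Fix the features of all patterns so that this does not happen and no event (a)–(d) occurs. The binding patterns are still independent and uniform.

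Take a correct unit $v$ and a rogue $w$ in the same map. No pattern contains both. Keep only $j_l$ cue-free binding patterns in $C_v$, and add new independent binding patterns to $C_w$ until it has exactly $i_u$ cue-free ones. These changes leave $X$ as it is and can only increase $D$. Let $H$ be the union of the at most $h$ binding patterns that $w$ shares with the cues.

Relax the cue-free patterns of $w$ and $v$ and average over them, as in section 4.1. Each resulting factor $g_b$ depends only on whether $b\in X$ and whether $b\in H$. It is nondecreasing in $\mathbf 1[b\in H]$, and equals 1 when $b\notin X$. For $b\in X\setminus(B\cup H)$, Jensen's inequality gives $g_b\ge\theta^{\rho_u-\rho_l}\ge1$. Since the units of $B$ always lie in $X$, every $g_b$ is therefore nondecreasing in each binding pattern of a cue. These patterns can be relaxed as well. The cues share none of them, so $s$ is as before and (7) holds.

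A relaxed pattern shared by $w$ and a cue meets $B$ in $m^2/n$ units on average. Its other units lie in $X$ only if they are connected to the other $c-1$ cues, so on average at most $m\rho(j_u)^{c-1}$ of them do. Thus $\mathrm E|X\cap H|$ is at most the right side of (10), and

$$\Delta\ge(m+\rho_ls)-\rho_u(m+s)-\mathrm E|X\cap H|\ge\lambda\sqrt{m+s}.$$

By (7), the rogue ties or wins with probability at most $\beta$. A union bound now charges $\beta$ to each cue, $\beta$ to each correct unit and $3\beta$ to each rogue, which gives (11). $\square$

## 6 Example: The Two Hippocampal Configurations

Moll and Miikkulainen apply their bound to a coarse-grained and a fine-grained model of the hippocampus, obtaining capacities of $1.5\times10^4$ and $0.85\times10^8$ at 99% reliability. Theorem 2 applies to both, and its conditions can be checked on a calculator.

Take $j_l=0$, so that (c) never occurs, and $j_u=i_u$. Put $\mu=p/f$ and $i=i_u+1>\mu$. The binomial Chernoff bound says that (a) and (b) each have probability at most $e^{-K}$, where $K=i\ln(i/\mu)-i+\mu$. By a union bound, (d) has probability at most $(pc/f^2)^{h+1}/(h+1)!$.

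| | Coarse-grained | Fine-grained |
|---|---|---|
| $f;\ n;\ m$ | $17{,}000;\ 11{,}500;\ 150$ | $10^6;\ 10^5;\ 150$ |
| $t;\ c$ | $4;\ 3$ | $15;\ 10$ |
| $p$ | $5\times10^4$ | $2\times10^8$ |
| $\beta$ | $1.8\times10^{-7}$ | $6\times10^{-11}$ |
| $i_u;\ h$ | $16;\ 1$ | $304;\ 3$ |
| $\ln(1/\beta)$ | $<15.54$ | $<23.54$ |
| $K$ | $>15.76$ | $>23.70$ |
| probability of (d) | $<1.4\times10^{-7}$ | $<10^{-12}$ |
| $\lambda$ | $<5.58$ | $<6.87$ |
| $\rho_u$ | $<0.19$ | $<0.37$ |
| $s_u$ | $<78$ | $<5$ |
| $G(s_u)$ | $>22$ | $>7$ |
| right side of (10) | $<7.4$ | $<0.74$ |
| failure bound from (11) | $<0.0098$ | $<0.0099$ |

The same limits are valid for every smaller $p$. Both published capacities therefore hold without the independence assumption, and they can be raised by factors of more than three and more than two, respectively.

## 7 Discussion

The original analysis allows for a deviation in every constellation size and every intersection. It also takes the largest intersection to be the worst case. Here a single deviation is allowed for, that of the margin, and the worst case is settled by the monotonicity of $G$. The quantities $k$, $z$ and $x_j$ appear only to state the old test and compare it with the new one.

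The independence assumption cannot simply be deleted from Theorem 1. Take $c=1$, $t=2$, $p=f$ and $n=m^2$. For fixed $f$, $\beta$ and load limits, the left side of (3) is $O(\sqrt m)$, so the test is passed for large $m$. In the actual model, however, another pattern contains the cue with probability at least $1/2$. That pattern and the target are then exchangeable, and the cue can retrieve both only if they agree in the second map. Retrieval therefore fails with probability at least $\frac14(1-1/f)\ge\frac18$, however small $\beta$ is. Some correction, such as that in (10), is necessary.

Both theorems are lower bounds only. For the coarse-grained model, the simulations of Moll and Miikkulainen indicate a capacity near $3.75\times10^5$, well above what is proved here.

## 8 Related Work

### 8.1 Associative memory models

The closest work is that of Moll and Miikkulainen (1997) and its conference version (Moll et al. 1994). The model, the bound (4), the two examples, and the idea of first bounding the loads are theirs. I know of no other proof of their bound.

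The binary storage rule goes back to the associative net of Willshaw et al. (1969). Gripon et al. (2016) prove asymptotic capacity bounds for that network and related sparse memories using exponential moments. Their networks have no binding layer. Applying a Chernoff bound to the margin between the correct answer and one competitor is also an established method; Barnfield et al. (2026), for example, use it for correlation matrix memories.

### 8.2 Negative dependence

The probabilistic tools used here are classical. Comparing sampling without replacement to independent sampling goes back to Hoeffding (1963). Lemma A.1 is a special case of the negative association of uniform subsets (Joag-Dev and Proschan 1983). Panconesi and Srinivasan (1997) and Dubhashi and Ranjan (1998) showed how negative dependence yields Chernoff bounds. The same idea is used for Bloom filters, which resemble constellations (see Karayel 2025). The first estimate in (7) is the usual Chernoff (1952) bound for a difference of Poisson variables.

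The margin $D$ increases in some binding patterns, decreases in others, and is not monotone in those of the cues. The step specific to this paper is to average over the two competing units first. This restores monotonicity and allows the entire retrieval to be handled at once.

## 9 Conclusion

The capacity bound for the independent formulation of the convergence-zone memory follows from one elementary comparison and one Chernoff estimate. The resulting condition says that the expected margin of the correct unit should be at least $\lambda$ times the square root of the expected number of active binding units. With corrections for shared patterns, the same argument covers the actual model and confirms both published hippocampal capacities.

## A Relaxing a Binding Pattern

**Lemma A.1.** *Let $A$ be a uniformly random $m$-subset of $\{1,\dots,n\}$, and let $A^*$ contain each element independently with probability $m/n$. If $\varphi_1,\dots,\varphi_n:\{0,1\}\to[0,\infty)$ are all nondecreasing or all nonincreasing, then*

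$$\mathrm E\prod_b\varphi_b(\mathbf 1[b\in A])\le\mathrm E\prod_b\varphi_b(\mathbf 1[b\in A^*]).$$

**Proof.** In the nondecreasing case, write $\varphi_b(x)=\varphi_b(0)+(\varphi_b(1)-\varphi_b(0))x$ and expand. The product becomes a nonnegative combination of the indicators $\mathbf 1[T\subseteq A]$. For $|T|\le m$,

$$\mathrm P(T\subseteq A)=\prod_{i=0}^{|T|-1}\frac{m-i}{n-i}\le\Big(\frac mn\Big)^{|T|}=\mathrm P(T\subseteq A^*),$$

and for $|T|>m$ the left side is zero. In the nonincreasing case, apply the same argument to the complements of $A$ and $A^*$. $\square$
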